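\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mfc}{\mathfrak{c}}

\title{Simpler Proofs for Global Colorings in Language Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Kleinberg and Pabbaraju proved that the strings of every infinite language can be colored with two colors, once and for all, so that every countable collection of these languages becomes identifiable in the limit. They also proved that no Borel rule with finitely many colors can do this. We give simpler proofs of both theorems at full strength.

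The two-coloring comes from one rule, checked without cases: the red set of a language must not contain any infinite set cut out of that language by an earlier red set. The rule can always be met because limits of rational sequences are unique. We also give a direct formula that needs no transfinite recursion. For the lower bound, we use the Galvin--Prikry theorem to make the color of a string depend only on the strings strictly before it. A greedy scan then produces sublanguages that defeat every learner. This replaces the induction on coherent sets, the simultaneous construction of infinitely many languages, and the transfer of tell-tales in the original proof.
\end{abstract}

\section{Introduction}

In Gold's model of \emph{language identification in the limit} \cite{Gol67}, an adversary picks a language from a known countable collection and lists its strings. A learner names a language after each string, and must be right from some point on. Gold showed that this is impossible even for the regular languages, and Angluin \cite{Ang80} determined when it is possible. The obstacle is that positive examples never refute a guess that is too large.

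\paragraph{Trace colorings and terminal colorings.}
Annotated examples can remove this obstacle. Peng, Saberi and Velegkas \cite{PSV26} supply each string with the trace of a machine that accepts it. Charikar, Kleinberg and Pabbaraju replace machine traces by abstract colors, first with a color for each symbol \cite{CKP26b} and then with a single \emph{terminal} color for each string \cite{CKP26a}. Mehrotra, Saberi, Velegkas and Yi \cite{MSVY26} have since studied when such colors also bound the number of examples the learner needs.

\paragraph{The present work: One rule for the two-coloring.}
The main theorem of \cite{CKP26a} says that two terminal colors suffice, even if they must be assigned before the collection is known.

\begin{theorem}[Collection-independent 2-coloring \cite{CKP26a}, see Theorem~\ref{thm:upper}]\label{thm:upper-intro}
One can assign a terminal 2-coloring to every infinite language so that, with these colorings, every countable collection of infinite languages is identifiable in the limit.
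\end{theorem}

The only earlier proof we know is the one in \cite{CKP26a}. It well-orders the languages, builds an almost-disjoint family inside each, and recursively selects a member of that family to color red. The recursion keeps two invariants, one for earlier sublanguages and one for earlier superlanguages, and it counts the forbidden choices by cases.

We keep their plan of choosing infinite red sets along a well-ordering. Our observation is that one requirement, which does not mention inclusion between languages, implies both invariants. Meeting it takes only a folklore fact about infinite sets. We then show that the recursion can be dropped as well, at the price of using Turing reducibility (Proposition~\ref{prop:formula}).

\paragraph{The non-constructive nature of the coloring.}
Most of the technical work in \cite{CKP26a} goes into the matching impossibility result.

\begin{theorem}[No finite Borel coloring \cite{CKP26a}, see Theorem~\ref{thm:lower}]\label{thm:lower-intro}
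If a Borel map assigns terminal colorings over a finite palette to all infinite languages, then some countable collection of infinite languages is not identifiable in the limit with these colorings.
\end{theorem}

The saving here is larger, because we replace the combinatorial core of the proof. Like the original, our argument uses the Galvin--Prikry theorem \cite{GP73}. Apart from standard facts about well-orderings, cardinals and Borel maps, it is the only result we use without proof. Table~\ref{tab:compare} compares the arguments.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{0.43\textwidth}|p{0.32\textwidth}|}
\hline
 & Proof in \cite{CKP26a} & This paper\\
\hline
Theorem~\ref{thm:upper-intro} & almost-disjoint family built from the binary tree and copied into each language & uniqueness of limits\\
\cline{2-3}
 & two invariants, three cases & one rule, no cases\\
\hline
Theorem~\ref{thm:lower-intro} & induction on $t$-coherent sets & one smallest set of colors\\
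\cline{2-3}
 & dovetailed construction of infinitely many sublanguages, which may get stuck & a greedy scan, which cannot get stuck\\
\cline{2-3}
 & transfer of tell-tales along a bijection & not needed\\
\hline
\end{tabular}
\caption{The steps of the original proofs, and what replaces them.}
\label{tab:compare}
\end{table}

\section{Overview of Techniques}

\subsection{Upper Bound}

Give each language $L$ an infinite red set $R_L\subseteq L$. We must prevent two nested languages from agreeing on all colors of the smaller one. For nested $K$ and $L$, agreement means
\[
R_K\cap L=R_L\cap K.
\]
This equation is symmetric in $K$ and $L$, and one of its sides is the red set of the smaller language, which is infinite. So we never need to know which language is smaller. If $L$ is colored after $K$, it is enough that $R_L$ not contain $R_K\cap L$ when that set is infinite.

\subsection{Lower Bound}

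In \cite{CKP26a}, a Borel coloring is reduced to one in which the color of $x\in L$ depends on the elements of $L$ up to and including $x$. The same use of the Galvin--Prikry theorem, made one position earlier, removes the dependence on $x$ itself. A finite initial segment then dictates the color of the next element, \emph{whichever element that is}.

To grow a sublanguage of $L$ that agrees with $L$, we can therefore read off the color that is due next and wait for an element of $L$ with that color. It remains to choose $L$ so that every color that can fall due occurs in it infinitely often. This is easy when the palette is finite.

\section{Preliminaries}

We identify the set of strings with $\N=\{0,1,2,\dots\}$. Unless we say otherwise, a \emph{language} is an infinite subset of $\N$. We write $[X]^\omega$ for the set of infinite subsets of $X$, and $L_{<x}$ for $\{y\in L:y<x\}$. The cardinality of the reals, and of $[\N]^\omega$, is $\mfc$. We assume the axiom of choice, so any set of size $\mfc$ has a well-ordering in which each element has fewer than $\mfc$ predecessors.

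A \emph{scheme} over a palette $P$ assigns a terminal coloring $c_L:L\to P$ to each language $L$. A \emph{presentation} of $L$ lists all the pairs $(x,c_L(x))$ with $x\in L$, in any order and possibly with repetitions. A \emph{learner} is any function from finite sequences of pairs to guesses; as in \cite{CKP26a}, it need not be computable. A collection $\mcC$ is \emph{identifiable in the limit} if some learner, on every presentation of every $L\in\mcC$, guesses $L$ at all but finitely many steps.

\paragraph{Distinguishable coloring condition.}
Say that $K$ is \emph{hidden in} $L$ if $K\subsetneq L$ and $c_K(x)=c_L(x)$ for all $x\in K$. The \emph{distinguishable coloring condition} of \cite{CKP26a,CKP26b} requires that no language be hidden in another.

The next lemma is a special case of the characterization in \cite[Theorem~4]{CKP26a}. We prove it directly, by the classical arguments of Gold and Angluin \cite{Gol67,Ang80}.

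\begin{lemma}\label{lem:gold}
Fix a scheme and a countable collection $\mcC$ of languages.
\begin{enumerate}
\item[(a)] If no member of $\mcC$ is hidden in another, then $\mcC$ is identifiable in the limit.
\item[(b)] If $L\in\mcC$ and every finite subset of $L$ is contained in a member of $\mcC$ that is hidden in $L$, then $\mcC$ is not identifiable in the limit.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List $\mcC$, and always guess the first language consistent with the colored examples so far. The target $K$ is always consistent. If some $L\neq K$ stayed consistent forever, then $K$ would be hidden in $L$. So the finitely many languages listed before $K$ are all eventually discarded.

(b) Suppose that a learner identifies $\mcC$. We present $L$ in rounds. In each round, first list the least element of $L$ not yet listed. Then pick $K\in\mcC$ that is hidden in $L$ and contains everything listed so far. The current sequence begins a presentation of $K$, so we can continue with the remaining elements of $K$ until the learner guesses $K$. This ends the round. Together the rounds form a presentation of $L$ on which the learner errs infinitely often, a contradiction.
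\end{proof}

\section{Collection-independent 2-coloring}

We need one folklore fact. Its proof uses convergent sequences of rationals, the device behind a classical construction of almost-disjoint families that is usually attributed to Sierpi\'nski.

\begin{lemma}\label{lem:avoid}
Let $\mcF$ be a family of fewer than $\mfc$ infinite subsets of a language $L$. Then some infinite $R\subseteq L$ has no member of $\mcF$ as a subset.
\end{lemma}

\begin{proof}
Identify $L$ with $\Q$ by a bijection. An infinite set \emph{converges} to a real $r$ if each neighborhood of $r$ contains all but finitely many of its points. Each member of $\mcF$ has at most one limit, so some real $r$ is the limit of none. Let $R\subseteq\Q$ be an infinite set converging to $r$. Every infinite subset of $R$ converges to $r$, and so is not in $\mcF$.
\end{proof}

The following is \cite[Theorem~5]{CKP26a}. With Lemma~\ref{lem:gold}(a), it gives Theorem~\ref{thm:upper-intro}.

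\begin{theorem}\label{thm:upper}
There is a scheme with two colors that satisfies the distinguishable coloring condition on all of $[\N]^\omega$.
\end{theorem}

\begin{proof}
Well-order the languages by $\prec$ so that each has fewer than $\mfc$ predecessors. By recursion and Lemma~\ref{lem:avoid}, choose for each $L$ an infinite $R_L\subseteq L$ such that
\begin{equation}\label{eq:rule}
R_K\cap L\not\subseteq R_L\qquad\text{whenever $K\prec L$ and $R_K\cap L$ is infinite.}
\end{equation}
Let $c_L$ be red on $R_L$ and blue on the rest of $L$.

Suppose that one of two languages is hidden in the other, and name them so that $K\prec L$. Their colorings agree on $K\cap L$, so $R_K\cap L=R_L\cap K$. This set is contained in $R_L$. It is also the red set of the smaller language, and hence infinite. This contradicts \eqref{eq:rule}.
\end{proof}

\begin{remark}[Finite Languages]
In \cite{CKP26a}, a third color is used when the collection may contain finite languages. Two colors are enough for identification in that case too. Color the finite languages entirely blue. While all examples are blue, the learner guesses the set of strings seen so far, if it belongs to the collection. Once a red example appears, the learner runs Lemma~\ref{lem:gold}(a) on the infinite members. This succeeds because a language has a red string exactly when it is infinite.
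\end{remark}

\paragraph{Removing the recursion.}
The proof of Theorem~\ref{thm:upper-intro} is now complete. We add a variant, not used later, that defines each red set from the well-ordering alone, without reference to any other red set.

For $T\subseteq\N$, let $B(T)=\{2^n+\sum_{i\in T,\,i<n}2^i:n\in\N\}$ be the set of codes of its prefixes. Then $T$ computes $B(T)$, and every infinite subset of $B(T)$ computes $T$, since it contains codes of arbitrarily long prefixes. This coding idea goes back to Dekker and Myhill \cite{DM58}.

Well-order all subsets of $\N$ by $\prec$ so that each has fewer than $\mfc$ predecessors. For a language $L=\{\ell_0<\ell_1<\cdots\}$, let $\mcI_L$ be the family of sets computable from finitely many oracles $A\preceq L$. It has fewer than $\mfc$ members, and it contains every set computable from finitely many of its members. Define
\[
T_L=\text{the $\prec$-first set outside }\mcI_L,\qquad R_L=\{\ell_i:i\in B(T_L)\}.
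\]

\begin{proposition}\label{prop:formula}
These red sets also satisfy the distinguishable coloring condition.
\end{proposition}

\begin{proof}
Suppose that $K\prec L$ and one is hidden in the other. As before, $R_K\cap L$ is an infinite subset of $R_L$. It suffices to find an infinite subset of $B(T_L)$ in $\mcI_L$, since that would put $T_L$ in $\mcI_L$. Note that $K,L\in\mcI_L$, and that $T_K\preceq T_L$ because $\mcI_K\subseteq\mcI_L$.

If $T_K\prec T_L$, then $T_K\in\mcI_L$ and so $R_K\in\mcI_L$. The set $\{i:\ell_i\in R_K\}$ is then as required.

If $T_K=T_L$, let $\pi$ send the position of a string in the smaller language to its position in the larger one. The colorings agree, so $\pi$ maps $B(T_L)$ into itself. The inclusion is proper, so $\pi(i)>i$ for all large $i$. For a large $i\in B(T_L)$, the set $\{i<\pi(i)<\pi(\pi(i))<\cdots\}$ is thus an infinite subset of $B(T_L)$ computable from $K$ and $L$.
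\end{proof}

\section{No collection-independent Borel coloring with finitely many colors}

We first defeat a very restricted kind of scheme. We then show that every Borel scheme over a finite palette is of this kind on some infinite set.

\subsection{Predictable coloring functions}

\begin{definition}
A scheme is \emph{predictable} on $X\in[\N]^\omega$ if there is a function $g$ from the finite subsets of $X$ to the palette such that
\[
c_L(x)=g(L_{<x})\qquad\text{for all $L\in[X]^\omega$ and $x\in L$.}
\]
\end{definition}

The finite-prefix colorings of \cite{CKP26a} are allowed to depend on $x$ as well. Forbidding this lets us use a familiar greedy argument: a sequence in which every letter recurs infinitely often contains every sequence over those letters as a subsequence. The minimal choice that opens the next proof takes the place of the descent through coherent sets in \cite{CKP26a}.

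\begin{lemma}\label{lem:greedy}
If a scheme over a finite palette is predictable on $X$, then there is $L\in[X]^\omega$ such that every finite subset of $L$ is contained in a language hidden in $L$.
\end{lemma}

\begin{proof}
For finite $s,t\subseteq X$, say that $t$ \emph{extends} $s$ if $s$ is an initial segment of $t$. Choose $s$ so that
\[
Q=\{g(t):t\text{ extends }s\}
\]
has as few elements as possible. By minimality, every extension of $s$ can be extended further to give $g$ any prescribed value in $Q$. So there is a chain $s,t_1,t_2,\dots$, each term properly extending the last, along which $g(t_n)$ cycles through $Q$. Let $L=\bigcup_n t_n$. The first element of $L$ after $t_n$ has color $g(t_n)$, so $c_L$ takes every value in $Q$ infinitely often.

Given a finite $F\subseteq L$, pick $y\in L$ above all elements of $F\cup s$. Start with $t=L_{<y}$ and scan the elements $x>y$ of $L$ in increasing order, adding $x$ to $t$ exactly when $c_L(x)=g(t)$. The current $t$ always extends $s$, so $g(t)\in Q$ and another element is eventually added. The union $K$ of these sets $t$ is therefore infinite, and $F\subseteq K\subseteq L\setminus\{y\}$. Finally, every $x\in K$ satisfies
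\[
c_K(x)=g(K_{<x})=c_L(x).
\]
The second equality holds for $x<y$ because $K_{<x}=L_{<x}$, and for $x>y$ by the rule of the scan. So $K$ is hidden in $L$.
\end{proof}

\subsection{Borel coloring functions}

Give $[\N]^\omega$ and $P^\N$ their usual topologies, in which a basic open set fixes a finite prefix. A scheme is \emph{Borel} if the map
\[
J:[\N]^\omega\to P^\N,\qquad J(L)=(c_L(\ell_0),c_L(\ell_1),\dots)\quad\text{for }L=\{\ell_0<\ell_1<\cdots\},
\]
is Borel. We use the Galvin--Prikry theorem in its standard form for finitely many classes, which follows from the two-class form by repetition.

\begin{theorem}[Galvin--Prikry \cite{GP73}]\label{thm:gp}
Let $Z\in[\N]^\omega$, and let $\varphi$ be a Borel map from $[Z]^\omega$ to a finite set. Then $\varphi$ is constant on $[Y]^\omega$ for some $Y\in[Z]^\omega$.
\end{theorem}

The next proof is a standard diagonal thinning, as in \cite[Lemma~5.3]{CKP26a}; see \cite{PV85} for general canonization of Borel maps. We fix the color of the first element of the tail, where \cite{CKP26a} fixes that of the last element of the prefix.

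\begin{lemma}\label{lem:canon}
Every Borel scheme over a finite palette is predictable on some $X\in[\N]^\omega$.
\end{lemma}

\begin{proof}
We choose $x_0<x_1<\cdots$ in stages. Stage $n$ begins with an infinite set $Z_n$ lying above $x_0,\dots,x_{n-1}$, where $Z_0=\N$. For each $s\subseteq\{x_0,\dots,x_{n-1}\}$, define
\[
\varphi_s(T)=c_{s\cup T}(\min T)=J(s\cup T)_{|s|}\qquad(T\in[Z_n]^\omega).
\]
This map is Borel because $T\mapsto s\cup T$ is continuous. Theorem~\ref{thm:gp}, applied to the tuple of these $2^n$ maps, gives $Y_n\in[Z_n]^\omega$ such that all of them are constant on $[Y_n]^\omega$. Put $x_n=\min Y_n$ and $Z_{n+1}=Y_n\setminus\{x_n\}$.

Let $X=\{x_0,x_1,\dots\}$. For a finite $s\subseteq X$, take the least $n$ with $s\subseteq\{x_0,\dots,x_{n-1}\}$, and let $g(s)$ be the value of $\varphi_s$ on $[Y_n]^\omega$. The elements of $X$ above $s$ are $x_n,x_{n+1},\dots$, and they all lie in $Y_n$. So if $L\in[X]^\omega$, $x\in L$ and $s=L_{<x}$, then $c_L(x)=\varphi_s(L\setminus s)=g(s)$.
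\end{proof}

We can now prove Theorem~\ref{thm:lower-intro}, which is \cite[Theorem~9]{CKP26a}.

\begin{theorem}\label{thm:lower}
For every Borel scheme over a finite palette, some countable collection of languages is not identifiable in the limit.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:canon} and~\ref{lem:greedy} give a language $L$ and, for each finite $F\subseteq L$, a language $K_F\supseteq F$ hidden in $L$. The collection consisting of $L$ and all the $K_F$ is countable. By Lemma~\ref{lem:gold}(b), it is not identifiable in the limit.
\end{proof}

\subsection{Borel coloring functions with an infinite palette}

The palette in Theorem~\ref{thm:lower} has to be finite. This is shown in \cite[Theorem~10]{CKP26a} using the trace colorings of \cite{CKP26b}, but a predictable scheme already shows it. Let $c_L(x)=\sum_{y\in L_{<x}}2^y$. The associated map $J$ is continuous, and hence Borel. If $K\subsetneq L$, then $c_K(x)<c_L(x)$ for every $x\in K$ above $\min(L\setminus K)$, so the distinguishable coloring condition holds.

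\end{document}
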